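# Screening and Recovery of Polynomially Many Overlapping Latent Classes with Sparse, Linearly Independent Covariate Effects

Claude

*Autonomous unpublished manuscript*

**Abstract:** Estimating a mixture of $Q$ overlapping distributions can require a sample of size exponential in $Q$. We show that this barrier disappears in latent class analysis (LCA) when the classes depend on the features in linearly independent ways. Let the class probabilities be multinomial logistic in $p$ bounded features with bounded conditional densities. Let each coefficient vector have at most $s$ nonzero entries and bounded $L_1$ norm, and let the response be sub-Gaussian with bounded class means. Suppose that the class weights, the gaps between class means, and the smallest singular value of the coefficient matrix are at least $1/K$, for a known $K\ge s$. We give a procedure that needs no initial estimate and no parametric model for the classes. It finds $Q$ and estimates all coefficients with error $K^{O(1)}\{\log(pn)/n\}^{1/2-o(1)}$, once this quantity is small. It therefore recovers the relevant features of every class when the nonzero coefficients exceed this level, even if the response is one binary item and $Q$ is a small power of $n$. The running time is polynomial for bounded $s$ and quasi-polynomial otherwise. We also show that the rank condition cannot be dropped, and that statistical query algorithms cannot avoid a cost of $p^{\Omega(s)}$.

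*Key words and phrases:* Feature screening, latent class analysis, linear programming, misclassification error, mixture of experts, sample complexity.

## 1. Introduction

Latent class analysis (LCA) describes a heterogeneous population through unobserved subgroups. In its regression form (Dayton and Macready (1988)), the subgroup probabilities are multinomial logistic functions of covariates, or features. The response depends on the features only through the subgroup. Large studies record many features and invite descriptions with many classes. The analyst then wants to know how many classes there are and which features drive each one.

Sparsity is the usual remedy for a large number $p$ of features. Khalili (2010) used penalized likelihood, and Ghosh, Herring, and Siega-Riz (2011) used Bayesian variable selection. Dong et al. (2023) studied a much more demanding regime, with $\log p=O(n^\tau)$ and $Q=O(n^\zeta)$ Gaussian classes that have bounded means and their own sets of relevant features. They established sure screening for an EM procedure with hybrid hard-soft thresholding. Their theory takes $Q$ as known, and assumes that the log-likelihood is concave on a given domain, with a restricted strong concavity constant that stays away from zero.

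That assumption sets aside the main difficulty of the regime. Many Gaussian classes with bounded means must overlap heavily. Without features, such mixtures can need exponentially many observations (Moitra and Valiant (2010)), and the minimax rate for the mixing distribution of a location mixture is $n^{-1/(4Q-2)}$ (Heinrich and Kahn (2018); Wu and Yang (2020)). It is thus unclear whether any method can work when $Q$ is a power of $n$.

Existing results do not settle this question. The spectral method of Hsu and Kakade (2013) needs a response of dimension at least $Q$. The method of Makkuva et al. (2019) uses Gaussian features and class-specific regression slopes, which an LCA does not have. The likelihood rates of Nguyen, Nguyen, and Ho (2023) hold for a fixed number of components. Identification through the form of the class probabilities is known for two classes (Hausman, Abrevaya, and Scott-Morton (1998)). For more classes, the conditions of Huang and Bandeen-Roche (2004) and Ouyang and Xu (2022), which are stated for finite designs, require linearly independent class distributions. With one binary item, this fails as soon as $Q\ge3$.

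We show that linear independence of the *coefficient vectors* can replace linear independence of the class distributions. Consider bounded continuous features, sparse coefficient vectors of bounded $L_1$ norm, and a sub-Gaussian response. Suppose that the class weights, the gaps between class means, and the least singular value of the coefficient matrix are inverse polynomial in $Q$. We then recover the whole model from a sample of size polynomial in $Q$, $s$, and $\log p$, at nearly the rate $\sqrt{\log p/n}$. The exponent of $p$ in the running time is proportional to the sparsity $s$ of one class, whereas a search over supports has exponent of order $sQ$. We know of no earlier guarantee that is polynomial in $Q$ for unseparated classes and a scalar response, even with unlimited computation.

The method has two parts. First, a linear program estimates the regression function with an error that does not depend on $Q$. Second, a differential identity recovers all parameters stably from five derivatives of that function at one point. Several ingredients are borrowed. Clearing a denominator to linearize a rational fit goes back to Levy (1959), and our moment constraints have the form of the Dantzig selector (Candès and Tao (2007)). Klivans and Meka (2017) used the conditional randomness of single features to pass from prediction error to parameters. Our eigenvalue step is a multivariate version of that of Golub and Welsch (1969). Alternating an $L_1$ step with hard thresholding follows Dong et al. (2023).

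Section 2 presents the procedure, Section 3 its guarantees, and Section 4 two lower bounds. Section 5 concludes. All proofs are in the Supplementary Material, which follows Section 5.

## 2. Screening with many classes

### 2.1 Model setup and notation

We observe $n\ge4$ independent copies of $(x,\boldsymbol y)$, where $x\in[-1,1]^p$. The latent class $\omega\in\{1,\dots,Q\}$ satisfies

$$
\Pr(\omega=m\mid x)=\pi_m(x)=\frac{c_me^{\beta_m^\top x}}{Z(x)},\qquad Z(x)=\sum_{m=1}^Qc_me^{\beta_m^\top x},\tag{2.1}
$$

where $c_m>0$ and $\sum_mc_m=1$. Given $x$ and $\omega=m$, the response vector $\boldsymbol y$ has an unknown distribution $F_m$, which may be continuous, discrete, or of mixed type. Screening uses only its first coordinate $y$, whose mean under $F_m$ is $\mu_m$. Thus

$$
h(x):=\mathrm E(y\mid x)=\frac{N(x)}{Z(x)},\qquad N(x)=\sum_{m=1}^Qc_m\mu_me^{\beta_m^\top x}.\tag{2.2}
$$

The targets are $Q$ and the sets $s_m^*=\{j:\beta_{mj}\ne0\}$. The procedure is given upper bounds $s$ on $\|\beta_m\|_0$ and $R\ge1$ on $\|\beta_m\|_1$. It is also given the number $K$ in Condition (C4) of Section 3.

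We write $|\cdot|$ for the Euclidean norm of a vector, matrix, or tensor, and $P_n$ for the sample average. The law of $x$ is $P$, and $\|\cdot\|_P$ is the $L_2(P)$ norm. For a power series $f$, let $[f]_d$ be its Taylor polynomial of degree $d$ at the origin, and let $\|f\|$ be the sum of the absolute values of its coefficients. This norm is submultiplicative and bounds $|f|$ on $[-1,1]^p$. Put

$$
\eta=\sqrt{\frac{s\log(pn)}n},\qquad D=\min\Big\{d\ge1:\sum_{l>d}\frac{l^5R^l}{l!}\le\eta\Big\}.
$$

For fixed $R$, we have $D=o\{\log(1/\eta)\}$ as $\eta\to0$. Let $\mathcal M_k$ be the set of monomials of degree at most $kD$ that involve at most $ks$ features, and let $\mathcal P_k$ be their span. The truncations $Z_D=[Z]_D$ and $N_D=[N]_D$ lie in $\mathcal P_1$, however large $Q$ is.

### 2.2 Feature screening in an LCA

The restriction $\mathrm E\{yZ(x)-N(x)\mid x\}=0$ is linear in $(Z,N)$. Given a center $(A^0,B^0)$ and a radius $\delta$, we therefore seek $A,B\in\mathcal P_1$ such that

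$$
\begin{aligned}
&\|A\|+\|B\|\le2e^R,\qquad \|A-A^0\|+\|B-B^0\|\le\delta,\\
&A(x_i)\ge e^{-R}/2\quad(i=1,\dots,n),\\
&|P_n\{(yA-B)\psi\}|\le14e^R\eta\quad(\psi\in\mathcal M_2).
\end{aligned}\tag{2.3}
$$

This is a linear program. It works because the cross-multiplied error $W_D=AN_D-BZ_D$ is itself a combination of the test functions $\psi$.

**Proposition 1.** *Assume (C1) and (C2) of Section 3, and let $\eta$ be sufficiently small in terms of $R$. With probability at least $1-1/n$, the following holds simultaneously for all $A^0,B^0\in\mathcal P_1$ and all $\delta\ge\|A^0-Z_D\|+\|B^0-N_D\|$. Program (2.3) is feasible, and every solution satisfies*

$$
\|W_D\|\le C\delta,\qquad\|W_D\|_P^2\le C\eta\delta,\qquad P\{x:A(x)<e^{-R}/4\}\le C\eta,
$$

*where $C$ depends only on $R$.*

Hence $\hat h=B/A$ estimates $h$. However, $A$ need not be close to $Z$, because $A$ and $B$ may share a factor. The classes must be read from the ratio alone.

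To see how, suppose that $\beta_Q=0$ and that $\beta_1,\dots,\beta_{Q-1}$ are linearly independent. Put $r=Q-1$, and let the columns of $U$ be an orthonormal basis of their span. Fix a point $x_0$, and define

$$
f(t)=h(x_0+Ut),\quad w_m=\pi_m(x_0),\quad\nu_m=\mu_m-h(x_0),\quad b_m=U^\top\Big(\beta_m-\sum_lw_l\beta_l\Big).
$$

Let $z(t)=\sum_m\pi_m(x_0+Ut)b_m$. Then $z(0)=0$, and the Jacobian of $z$ at zero is $\Omega=\sum_mw_mb_mb_m^\top$. The numbers $\lambda_m(t)=\pi_m(x_0+Ut)\{\mu_m-f(t)\}$ sum to zero, and differentiation gives

$$
\nabla f=\sum_m\lambda_mb_m,\qquad\nabla^2f=\sum_m\lambda_m(b_m-z)(b_m-z)^\top .
$$

The $b_m$ are affinely independent, so the first equation expresses $(\lambda_m)$ as a fixed linear function of $\nabla f$. Hence there is a *constant* linear map $\Gamma$, from vectors to symmetric matrices, such that

$$
\nabla^2f=\Gamma\nabla f-z\nabla f^\top-\nabla f\,z^\top .\tag{2.4}
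$$

Given $f$, this equation is linear in the unknowns $(\Gamma,z)$. We show that it determines $\Omega$ when $Q\ge3$.

Once $\Omega$ is known, one eigenproblem remains. The $Q$ vectors $o_m=\sqrt{w_m}\,(1,\Omega^{-1/2}b_m)\in\mathbb R^Q$ satisfy $\sum_mo_mo_m^\top=I$, so they are orthonormal. With $g=\nabla f(0)$ and $H=\nabla^2f(0)$,

$$
J:=\begin{pmatrix}0&g^\top\Omega^{-1/2}\\ \Omega^{-1/2}g&\Omega^{-1/2}H\Omega^{-1/2}\end{pmatrix}=\sum_m\nu_mo_mo_m^\top .\tag{2.5}
$$

These identities give the following decoder for a function $\hat h$ at a point $x_0$. It reports failure if an operation is undefined.

**(D1)** Let $\hat U$ contain the left singular vectors of the $p\times(p+1)$ matrix $(\nabla\hat h(x_0),\nabla^2\hat h(x_0))$ whose singular values exceed $K^{-9}/2$. Let $\hat Q-1$ be their number, and put $\hat f(t)=\hat h(x_0+\hat Ut)$.

**(D2)** If $\hat Q=2$, let $\hat\Omega=\{(\hat f''/\hat f')^2-\hat f'''/\hat f'\}/2$, evaluated at zero. If $\hat Q\ge3$, minimize the sum of the squared coefficients of
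$$[\nabla^2\hat f-\Gamma\nabla\hat f+z\nabla\hat f^\top+\nabla\hat f\,z^\top]_3$$
over linear maps $\Gamma$ into the symmetric matrices and polynomial maps $z$ of degree at most three with $z(0)=0$. Let $\hat\Omega$ be the symmetric part of the Jacobian of $z$ at zero.

**(D3)** Form $\hat J$ from $\hat f$ and $\hat\Omega$ as in (2.5). Let $\hat\nu_1\le\dots\le\hat\nu_{\hat Q}$ be its eigenvalues, with unit eigenvectors $(\hat o_{m0},\hat o_m')$. Put $\hat\mu_m=\hat h(x_0)+\hat\nu_m$ and $\hat b_m=\hat\Omega^{1/2}\hat o_m'/\hat o_{m0}$.

**(D4)** Obtain $\hat\beta_m$ by keeping the $s$ entries of $\hat U(\hat b_m-\hat b_{\hat Q})$ that are largest in absolute value. Put $\hat c_m\propto\hat o_{m0}^2e^{-\hat\beta_m^\top x_0}$, with $\sum_m\hat c_m=1$.

When $\hat Q=Q$, we measure the error by

$$
\mathrm{Err}=\max_m\big(\|\hat\beta_m-\beta_m\|_1+|\hat\mu_m-\mu_m|+|\hat c_m-c_m|\big).
$$

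**Proposition 2.** *There is an absolute constant $a_0$ with the following property. Assume (C1), (C2), and (C4), and let $x_0\in[-1,1]^p$. If $|\nabla^k(\hat h-h)(x_0)|\le\varrho\le K^{-a_0}$ for $k=0,\dots,5$, then the decoder returns $\hat Q=Q$ and $\mathrm{Err}\le K^{a_0}\varrho$.*

In particular, the fifth-order Taylor polynomial of $h$ at any one point identifies $Q$ and all the $(c_m,\mu_m,\beta_m)$ among models of this kind. The procedure alternates the two steps while shrinking the radius. Each round uses one further independent feature vector, and no further response.

**Algorithm 1** (input: the sample, $s$, $R$, $K$, and an accuracy $\varepsilon\in(0,1]$)

*Step 1.* Set $A^0=B^0=0$ and $\delta=2e^R$.

*Step 2.* Find a solution of (2.3), and put $\hat h=B/A$.

*Step 3.* Take a fresh feature vector $x_0\sim P$, and apply (D1)–(D4).

*Step 4.* Set $A^0=[\sum_m\hat c_me^{\hat\beta_m^\top x}]_D$ and $B^0=[\sum_m\hat c_m\hat\mu_me^{\hat\beta_m^\top x}]_D$, and halve $\delta$. If $\delta\ge\varepsilon$, return to Step 2.

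*Step 5.* Output the last estimates and $\hat s_m=\{j:|\hat\beta_{mj}|>\varepsilon\}$.

### 2.3 Post-screening classification

Let $\hat\pi(x)$ be the vector (2.1) at the estimated parameters. For a function $\varphi$ of the response, we estimate its $Q$ class means $\int\varphi\,dF_m$ by the least squares coefficients

$$
\hat F(\varphi)=(P_n\hat\pi\hat\pi^\top)^{-1}P_n\{\hat\pi(x)\varphi(\boldsymbol y)\}.\tag{2.6}
$$

For Gaussian classes, we apply (2.6) to the coordinates of $\boldsymbol y$ and their products, and obtain fitted densities $\hat\phi_m$. As in Dong et al. (2023), we consider one classifier that sees the response and one that does not:

$$
G_1(x,\boldsymbol y)=\arg\max_m\hat\pi_m(x)\hat\phi_m(\boldsymbol y),\qquad G_2(x)=\arg\max_m\hat\pi_m(x).
$$

## 3. Theoretical properties

We use the following conditions.

**(C1)** $\|x\|_\infty\le1$, and $\|\beta_m\|_0\le s$ and $\|\beta_m\|_1\le R$ for every $m$.

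**(C2)** $|\mu_m|\le1$ and $\mathrm E\{e^{u(y-\mu_m)}\mid\omega=m\}\le e^{u^2/2}$ for every $m$ and every real $u$.

**(C3)** Given the other features, each $x_j$ has a conditional density bounded by $L$.

**(C4)** $Q\ge2$ and $\beta_Q=0$. For some $K\ge\max(s,e^{2R})$, we have $c_m\ge1/K$ and $\mu_{m+1}-\mu_m\ge1/K$ for all $m$. The matrix $(\beta_1,\dots,\beta_{Q-1})$ has full column rank, with smallest singular value at least $1/K$.

After rescaling, Condition (C2) covers bounded responses and Gaussian classes with bounded parameters. Condition (C3) allows an unknown, dependent design, but excludes discrete features. In (C4), the ordering of the means and the choice $\beta_Q=0$ fix the labels and the reference class. The condition forces $Q\le K$, and permits $K$ of order $Q$. Its rank requirement holds, for example, if each class $m<Q$ has one feature of its own with a coefficient of size at least $1/K$. All other features may be shared.

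**Theorem 1.** (Sure screening). *There is an absolute constant $a$ with the following property. For every $R$, $L$, and $\gamma\in(0,1)$, there is an $\eta_0>0$ such that, if (C1)–(C4) hold, $\eta\le\eta_0$, and*

$$
K^a\eta^{1-\gamma}\le\varepsilon\le1,
$$

*then Algorithm 1 returns $\hat Q=Q$ and $\mathrm{Err}\le\varepsilon$ with probability at least $1-\eta^{\gamma/8}$. On this event, if every nonzero $|\beta_{mj}|$ exceeds $2\varepsilon$, then*

$$
\hat s_m=s_m^*\quad\text{for all }m.
$$

*The algorithm solves $O(\log n)$ linear programs, least squares problems, and spectral problems, each of size at most $n(p\log n)^{O(\min(s,D))}$.*

To compare with Dong et al. (2023), fix $R$ and $L$. Let $\log p=O(n^\tau)$ and $K=O(n^\zeta)$, and let the nonzero coefficients be at least $n^{-\tau_1}$ in size. With $\varepsilon=n^{-\tau_1}/3$, Theorem 1 recovers $Q$ and every $s_m^*$ with probability tending to one whenever

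$$
\tau_1+(a+1)\zeta<(1-\tau)/2 .
$$

A polynomial number of classes is therefore attainable without concavity, normality, or knowledge of $Q$. The price is the bound on $\|\beta_m\|_1$ together with (C3) and (C4), so the two sets of assumptions are not nested. As $\zeta\to0$, the required signal approaches the order $\sqrt{\log p/n}$ that is familiar from regression with observed labels.

Next, let $\hat R_1$ and $\hat R_2$ be the misclassification probabilities of $G_1$ and $G_2$ for a new unit, given the data. Let $R_{1,\mathrm{opt}}$ and $R_{2,\mathrm{opt}}$ be the corresponding Bayes risks.

**Theorem 2.** (Class distributions and misclassification error). *Consider a sequence of models satisfying (C1)–(C4), with $R$, $L$, and $\gamma$ fixed. Suppose that $\varepsilon_n=K^{a+13}\eta^{1-\gamma}\to0$, and run Algorithm 1 with $\varepsilon=K^a\eta^{1-\gamma}$. For any $\varphi$ with $\max_m\int\varphi^2dF_m=O(1)$,*

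$$
\max_m\Big|\hat F_m(\varphi)-\int\varphi\,dF_m\Big|=O_p(\varepsilon_n).
$$

*Moreover, $\hat R_2-R_{2,\mathrm{opt}}=O_p(\varepsilon_n)$. If the $F_m$ are Gaussian in a fixed dimension, with bounded means and with covariance eigenvalues bounded away from zero and infinity, then also $\hat R_1-R_{1,\mathrm{opt}}=O_p(\varepsilon_n)$.*

The first linear program has a guarantee of its own, which needs neither (C3) nor (C4).

**Theorem 3.** (Prediction with any number of classes). *Assume only (C1) and (C2), and let $\eta$ be sufficiently small in terms of $R$. With probability at least $1-1/n$, the first program in Algorithm 1 is feasible, and every solution satisfies*

$$
\big\|B/\max(A,e^{-R}/4)-h\big\|_P^2\le C\sqrt{s\log(pn)/n},
$$

*where $C$ depends only on $R$. Conversely, let $s=R=1$ and $p\ge n$, with $\eta$ sufficiently small. Then every estimator has worst-case squared $L_2(P)$ risk at least $c\sqrt{\log p/n}$ over these models, for an absolute $c>0$.*

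## 4. Lower bounds

The first bound shows that the rank condition is what removes the exponential barrier. It uses the standard moment-matching construction (see Wu and Yang (2020)).

**Theorem 4.** (The rank condition cannot be dropped). *For each odd $Q\ge3$, there is a family of models with Gaussian classes and one relevant feature, whose nonzero coefficients equal one, with the following properties. The models satisfy all of (C1)–(C4) except the rank requirement, with $s=R=L=1$ and $K=Q^2$. For any procedure that retains at most $\kappa$ features, there is a model in the family under which the relevant feature is retained with probability at most*

$$
\kappa/p+n\sqrt{2/(Q-1)!}\,.
$$

The second bound concerns computation. A statistical query algorithm (Kearns (1998)) adaptively chooses functions of $(x,y)$ with values in $[-1,1]$, and receives their expectations up to an adversarial error of at most $\vartheta$. This is a standard abstraction of methods that use the data through sample averages, such as marginal screening and EM.

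**Theorem 5.** (The exponent must grow with $s$). *Fix an even $s\ge4$, and let $p$ be large. There is a family of models with a binary response that satisfy (C1)–(C4) with $R=2$ and $L=3$, in which $K$ and the smallest nonzero coefficient depend only on $s$, and for which the following holds. Suppose that an algorithm makes at most $M$ queries of tolerance $\vartheta$ and retains at most $\kappa$ features. Then its worst-case probability of retaining all relevant features is at most*

$$
C_s\,(M\vartheta^{-2}+\kappa^{s/2})/p^{s/2}.
$$

Screening down to $o(p)$ features thus requires $M\vartheta^{-2}$ of order $p^{s/2}$ in this model of computation. The proof adapts the parity argument of Blum et al. (1994). Diakonikolas et al. (2025) give related lower bounds for noisy multiclass linear classifiers.

## 5. Conclusion

Features do more than explain class membership in an LCA. Under (C1)–(C4), they make polynomially many overlapping classes recoverable from a single response coordinate. The class distributions need no parametric form, so the result also covers the mixed-type responses that Dong et al. (2023) left for future work.

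The contribution is theoretical. We have not optimized or computed the exponent $a$, and the linear programs are large. Three questions remain open: whether the exponent of $p$ can be made independent of $s$ for independent features, how far the rank condition can be weakened, and what is possible with discrete features.

## Supplementary Material

Below, $c$ and $C$ denote positive constants that depend at most on $R$ and, where (C3) is assumed, on $L$.

If a power series $f$ has homogeneous parts $f_l$, then on $[-1,1]^p$,

$$
|\nabla^kf(x)|\le\sum_{j_1,\dots,j_k}\|\partial_{j_1}\cdots\partial_{j_k}f\|\le\sum_ll^k\|f_l\|.\tag{S.1}
$$

The homogeneous parts of degree $l$ of $Z$ and $N$ have norm at most $R^l/l!$. Therefore $\|Z\|,\|N\|\le e^R$, and all derivatives of $Z-Z_D$ and $N-N_D$ of orders $0,\dots,5$ have norm at most $\eta$ on the cube. Also, $e^{-R}\le Z\le e^R$ there.

### S1. Proof of Proposition 1

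For small $\eta$, we have $D\le n$, and so $|\mathcal M_3|\le(3pD+1)^{3s}\le(pn)^{6s}$. For a monomial $\psi$, write $y\psi=(y-\mu_\omega)\psi+\mu_\omega\psi$. By (C2) and Hoeffding's lemma, both $y\psi$ and $\psi$ are sub-Gaussian with variance proxy at most two. Hence, except with probability $4(pn)^{6s}e^{-9n\eta^2}=4(pn)^{-3s}$,

$$
|(P_n-\mathrm E)(y\psi)|\le6\eta,\qquad|(P_n-\mathrm E)\psi|\le6\eta\qquad(\psi\in\mathcal M_3).\tag{S.2}
$$

Let $\Phi$ equal one below $e^{-R}/4$, equal zero above $e^{-R}/2$, and be linear in between. Consider the supremum of $(\mathrm E-P_n)\Phi(A)$ over $A\in\mathcal P_1$ with $\|A\|\le2e^R$. Symmetrization, contraction, and the maximal inequality over $\mathcal M_1$ bound its mean by $C\eta$. By the bounded differences inequality, it exceeds its mean by $\eta$ with probability at most $(pn)^{-2s}$. (See Boucheron, Lugosi, and Massart (2013) for these tools.)

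We work on the event that both bounds hold, which has probability at least $1-1/n$. Any solution of (2.3) has $P_n\Phi(A)=0$, which gives the third assertion.

Since $hZ=N$, we have $|hZ_D-N_D|\le2\eta$. By (S.2), for $\psi\in\mathcal M_2$,

$$|P_n\{(yZ_D-N_D)\psi\}|\le2\eta+12e^R\eta\le14e^R\eta.$$

Also, $Z_D\ge e^{-R}-\eta\ge e^{-R}/2$. Thus $(Z_D,N_D)$ is feasible.

Let $(A,B)$ be any solution. From $W_D=(A-Z_D)N_D-(B-N_D)Z_D$, we get $\|W_D\|\le2e^R\delta$. By (S.2) and (2.3), $|\mathrm E\{(hA-B)\psi\}|\le26e^R\eta$ for $\psi\in\mathcal M_2$. Put $W=AN-BZ=Z(hA-B)$, so that $|W-W_D|\le2e^R\eta$. Because $W_D\in\mathcal P_2$,

$$
e^{-R}\|W_D\|_P^2\le\mathrm E\frac{W_D^2}Z=\mathrm E\{(hA-B)W_D\}+\mathrm E\frac{(W_D-W)W_D}Z\le(26e^R+2e^{2R})\eta\|W_D\|.
$$

This proves the second assertion. ∎

### S2. Proof of Proposition 2

In this proof, $u\lesssim v$ means $u\le K^{O(1)}v$, with an absolute exponent. Since $K>7$ and $Q,s,R\le K$, this notation absorbs absolute constants. It also absorbs rotations and changes among the usual norms for tensors of bounded order on $\mathbb R^r$. We take $a_0$ large enough for each of the finitely many perturbation bounds below to apply.

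*Step 1: conditioning.* We have $w_m\ge c_me^{-2R}\ge K^{-2}$. For a unit vector $u\in\mathbb R^r$,

$$
u^\top\Omega u=\sum_{m<l}w_mw_l\{(\beta_m-\beta_l)^\top Uu\}^2\ge K^{-4}\sum_{m<Q}(\beta_m^\top Uu)^2\ge K^{-6}.
$$

Applying (2.5) to the first coordinate vector gives

$$|\Omega^{-1/2}g|^2=\sum_mw_m\nu_m^2\ge w_1w_2(\mu_2-\mu_1)^2\ge K^{-6}.$$

Hence $|g|\ge K^{-6}$.

Put $u_m=b_m^\top u$. Applying (2.5) to $(0,\Omega^{1/2}u)$ gives

$$
\sum_mw_m\nu_m^2u_m^2=(g^\top u)^2+|\Omega^{-1/2}Hu|^2\le K^6\{(g^\top u)^2+|Hu|^2\}.
$$

Let $m_0$ minimize $|\nu_m|$, and put $V=\sum_{m\ne m_0}w_mu_m^2$. Every other index has $|\nu_m|\ge1/(2K)$, so the left side is at least $V/(4K^2)$. Since $\sum_mw_mu_m=0$, the Cauchy–Schwarz inequality gives $w_{m_0}^2u_{m_0}^2\le V$. Thus $K^{-6}\le u^\top\Omega u\le2K^2V$, and

$$
(g^\top u)^2+|Hu|^2\ge K^{-16}/8\ge K^{-18}.\tag{S.3}
$$

*Step 2: the subspace.* The matrix $(\nabla h(x_0),\nabla^2h(x_0))$ equals $(Ug,UHU^\top)$. By (S.3), it has rank $r$, and its nonzero singular values are at least $K^{-9}$. Weyl's inequality gives $\hat Q=Q$. By Wedin's theorem, the basis $U$ can be chosen so that $|\hat U-U|\lesssim\varrho$. (See Stewart and Sun (1990) for the perturbation theorems used here.)

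The tensor $\nabla^kh(x_0)$ is the joint cumulant of $\mu_\omega$ and $k$ copies of $\beta_\omega$ under the weights $w$. Its norm is therefore $\lesssim1$ for $k\le5$. It follows that the coefficients of $[\hat f-f]_5$ are $\lesssim\varrho$.

*Step 3: recovery of $\Omega$.* Suppose first that $Q=2$, and put $b=U^\top\beta_1$. At zero, $f''/f'=b(1-2w_1)$ and $f'''/f'=b^2(1-6w_1w_2)$. The formula in (D2), applied to $f$, therefore gives $b^2w_1w_2=\Omega$. Since $|f'(0)|\ge K^{-6}$, we obtain $|\hat\Omega-\Omega|\lesssim\varrho$.

Now let $Q\ge3$, so that $r\ge2$. Write $\theta=\nabla f$ and

$$\mathcal L(\Gamma,z)=[\Gamma\theta-z\theta^\top-\theta z^\top]_3.$$

We claim that, for every pair $(\Gamma,z)$ allowed in (D2),

$$
|\Gamma|+|z|\lesssim|\mathcal L(\Gamma,z)|,\tag{S.4}
$$

where the norms are those of the coefficient vectors.

Let $\Delta=|\mathcal L(\Gamma,z)|$, and rotate coordinates so that $g=|g|e_1$. The constant term of $\mathcal L(\Gamma,z)$ is $\Gamma g$, so $|\Gamma e_1|\lesssim\Delta$. Subtracting the map $v\mapsto v_1\Gamma e_1$ from $\Gamma$ changes both $\Gamma$ and $\mathcal L(\Gamma,z)$ by $\lesssim\Delta$. We may thus assume that $\Gamma e_1=0$.

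Write $\theta(t)=\theta_1(t)(1,\xi(t))$, where $\xi(t)\in\mathbb R^{r-1}$ and $\xi(0)=0$. The coefficients of $[1/\theta_1]_3$ and $[\xi]_3$ are $\lesssim1$. The Jacobian of $\xi$ at zero consists of the last $r-1$ rows of $H/|g|$. By (S.3), applied to $u\perp e_1$, this Jacobian has a right inverse $E$ with $|E|\lesssim1$.

Fix $u\in\mathbb R^{r-1}$ with $|u|\le3$. The vector $X(t)=(-\xi(t)^\top u,u)$ is orthogonal to $\theta(t)$. Consequently,

$$
\theta_1^{-1}X^\top(\Gamma\theta-z\theta^\top-\theta z^\top)X=\Psi_1(\xi)+\Psi_2(\xi)+\Psi_3(\xi),\tag{S.5}
$$

where

$$
\Psi_1(\xi)=u^\top\Gamma_{22}(\xi)u,\qquad\Psi_2(\xi)=-2(\xi^\top u)\Gamma_{12}(\xi)u,\qquad\Psi_3(\xi)=(\xi^\top u)^2\Gamma_{11}(\xi).
$$

Here the $\Gamma_{ij}(\xi)$ are the blocks of the symmetric matrix $\Gamma(0,\xi)$. They are linear in $\xi$, so $\Psi_k$ is homogeneous of degree $k$. The Taylor coefficients of the left side of (S.5), up to degree three in $t$, are $\lesssim\Delta$.

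For a unit vector $v$, substitute $t=\alpha Ev$. Then $\xi=\alpha v+\alpha^2v_2+\alpha^3v_3+O(\alpha^4)$, with $|v_2|,|v_3|\lesssim1$. The coefficients of $\alpha$, $\alpha^2$, and $\alpha^3$ on the right side of (S.5) are

$$
\Psi_1(v),\qquad\Psi_1(v_2)+\Psi_2(v),\qquad\Psi_1(v_3)+\nabla\Psi_2(v)^\top v_2+\Psi_3(v).
$$

Each is $\lesssim\Delta$ for every unit $v$. Taking them in order, and using homogeneity and polarization, we get $|\Psi_k(v)|\lesssim\Delta$ for $k=1,2,3$.

The bound on $\Psi_1$ controls $\Gamma_{22}$. The bound on $\Psi_3$, with $u=v$, controls $\Gamma_{11}$. For a unit vector $u_0$, both choices $u=u_0\pm2v$ have $|v^\top u|\ge1$. The bound on $\Psi_2$ then gives $|\Gamma_{12}(v)(u_0\pm2v)|\lesssim\Delta$, and averaging over the two signs controls $\Gamma_{12}$. Hence $|\Gamma|\lesssim\Delta$.

It follows that $|[z\theta^\top+\theta z^\top]_3|\lesssim\Delta$. The $(1,1)$ entry is $[2z_1\theta_1]_3$, and multiplying by $[1/\theta_1]_3$ shows that $|z_1|\lesssim\Delta$. The entries $(i,1)$ then give $|z_i|\lesssim\Delta$ in the same way. This proves (S.4).

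By (2.4), the true $\Gamma$ and the cubic Taylor polynomial of the true $z$ solve $\mathcal L(\Gamma,z)=[\nabla^2f]_3$. By (S.4), this solution has norm $\lesssim1$. Replacing $f$ by $\hat f$ changes the operator and the right side by $\lesssim\varrho$. The perturbed operator therefore still satisfies (S.4), and the true solution has residual $\lesssim\varrho$ in the perturbed system. So the least squares solution lies within $\lesssim\varrho$ of the true one, and $|\hat\Omega-\Omega|\lesssim\varrho$.

*Step 4: the classes.* The eigenvalues of $\Omega$ lie in $[K^{-6},4R^2]$. Hence $|\hat\Omega^{\pm1/2}-\Omega^{\pm1/2}|\lesssim\varrho$ and $|\hat J-J|\lesssim\varrho$. The eigenvalues $\nu_m$ of $J$ are at least $1/K$ apart. By the Weyl and Davis–Kahan theorems, the $\nu_m$ and, up to sign, the $o_m$ are estimated with error $\lesssim\varrho$.

The first coordinate of $o_m$ is $\sqrt{w_m}\ge1/K$. Therefore $\hat\mu_m$, $\hat b_m$, and $\hat o_{m0}^2$ are within $\lesssim\varrho$ of $\mu_m$, $b_m$, and $w_m$. The vector $\beta_m=U(b_m-b_Q)$ is $s$-sparse, so hard thresholding at most doubles the Euclidean error. Passing to the $L_1$ norm costs a factor $\sqrt{2s}$. Finally, $w_me^{-\beta_m^\top x_0}=c_m/Z(x_0)$, which gives $|\hat c_m-c_m|\lesssim\varrho$. ∎

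### S3. Proof of Theorem 1

**Lemma 1.** *Under (C3), every polynomial $f$ of degree at most $d$, where $d\ge1$, satisfies $\|\partial_jf\|_P\le\Lambda^d\|f\|_P$ for all $j$, with $\Lambda=64L$.*

*Proof.* For a univariate polynomial $q$ of degree at most $d$, and a set $E\subset[-1,1]$ of Lebesgue measure $\ell>0$, the inequalities of Markov and Remez give

$$
\sup_{[-1,1]}|q'|\le d^2\sup_{[-1,1]}|q|\le d^2(8/\ell)^d\sup_E|q|
$$

(Borwein and Erdélyi (1995), Chapter 5). Condition on all features except $x_j$, and let $q$ be the resulting polynomial in $x_j$. Let $E$ be the set on which $q^2$ is at most twice its conditional mean. This set has conditional probability at least $1/2$, so $\ell\ge1/(2L)$. Square the inequality, take expectations, and use $\sqrt2d^2\le4^d$. ∎

Set $a=4(a_0+4)$, and condition on a sample for which the conclusion of Proposition 1 holds. Call a round *valid* if its center satisfies $\|A^0-Z_D\|+\|B^0-N_D\|\le\delta$. The first round is valid. Every round has $\varepsilon\le\delta\le K$, so

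$$\eta/\delta\le K^{-a}\eta^\gamma.\tag{S.6}$$

Consider a valid round. Its solution $(A,B)$ is independent of the fresh point $x_0$. Let $\partial_{\mathbf j}$ range over the partial derivatives of order $k\le5$. Lemma 1, (S.1), and Proposition 1 give

$$
\mathrm E_{x_0}|\nabla^kW_D(x_0)|^2\le\max_{\mathbf j}\|\partial_{\mathbf j}W_D\|_P\sum_{\mathbf j}\|\partial_{\mathbf j}W_D\|\le(2D\Lambda^{2D})^k\|W_D\|_P\|W_D\|\le\eta^{-o(1)}\eta^{1/2}\delta^{3/2}.
$$

The $o(1)$ term tends to zero with $\eta$, at a speed that depends only on $R$ and $L$, because $D=o\{\log(1/\eta)\}$. No power of $p$ appears.

By Markov's inequality, (S.6), and Proposition 1, except with probability $\eta^{\gamma/6}+C\eta$, we have $A(x_0)\ge e^{-R}/4$ and

$$
\max_{k\le5}|\nabla^kW_D(x_0)|\le\eta^{-\gamma/12-o(1)}(\eta/\delta)^{1/4}\delta\le\eta^{\gamma/6-o(1)}K^{-a/4}\delta .
$$

By (S.1), the derivatives of $W-W_D=A(N-N_D)-B(Z-Z_D)$ up to order five have norm at most $CD^5\eta\le CD^5\eta^\gamma K^{-a}\delta$. The derivatives of $1/(AZ)$ at $x_0$ up to order five have norm at most $CD^5$. Since $\hat h-h=-W/(AZ)$, Leibniz's rule gives, for $\eta\le\eta_0$,

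$$
\max_{k\le5}|\nabla^k(\hat h-h)(x_0)|\le K^{-a/4}\delta\le K^{-a_0}.
$$

Proposition 2 now yields $\hat Q=Q$ and $\mathrm{Err}\le K^{-4}\delta\le1$.

We have $\|e^{\hat\beta_m^\top x}-e^{\beta_m^\top x}\|\le e^R(e^{\mathrm{Err}}-1)\le2e^R\,\mathrm{Err}$. Therefore,

$$
\sum_m\|\hat c_me^{\hat\beta_m^\top x}-c_me^{\beta_m^\top x}\|\le(Q+2)e^R\,\mathrm{Err}.\tag{S.7}
$$

The corresponding sum for $N$ is at most $(Q+5)e^R\,\mathrm{Err}$. Truncation does not increase the norm, so the new center is within $K^3\,\mathrm{Err}\le\delta/2$ of $(Z_D,N_D)$. It lies in $\mathcal P_1\times\mathcal P_1$ because each $\hat\beta_m$ is $s$-sparse. The next round is thus valid.

There are at most $C\log(1/\eta)$ rounds, and $1/n\le\eta$. The total failure probability is therefore at most $\eta^{\gamma/8}$ for small $\eta$. The last round has $\delta<2\varepsilon$, so $\mathrm{Err}\le\varepsilon$, and the assertion about $\hat s_m$ follows. The size bound follows from $|\mathcal M_2|\le\min\{(2pD+1)^{2s},(p+1)^{2D}\}$ and $D=O(\log n)$. ∎

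### S4. Proof of Theorem 2

We first show that $\lambda_{\min}(\mathrm E\pi\pi^\top)\ge cK^{-12}$. For a unit vector $v$, put $u_m=v_mc_me^{\beta_m^\top x}$ and $f=\sum_mu_m=Zv^\top\pi$. Then $|u|\ge K^{-2}$ and $\nabla f=\sum_{m<Q}u_m\beta_m$. By (C4), $|u|\le K^2(|f|+|\nabla f|)$. Hence $|f|+|\nabla f|\ge K^{-4}$ on the whole cube.

Truncation at degree $d$ changes $f$ and $\nabla f$ by at most $t_d=\sum_{l>d}lR^l/l!$. The function $f$ involves at most $K^2$ features, so Lemma 1 gives

$$
K^{-4}\le2K\Lambda^d(\|f\|_P+t_d).
$$

Choose $d_0=d_0(R,L)$ such that $t_d\le\Lambda^{-7d}$ for all $d\ge d_0$, and take $d=d_0+\lceil\log K/\log\Lambda\rceil$. Then $K\le\Lambda^d\le CK$ and $2K\Lambda^dt_d\le K^{-4}/2$. Thus $\|f\|_P\ge cK^{-6}$, which proves the claim.

By Theorem 1 and (S.7), $\sup_x\|\hat\pi(x)-\pi(x)\|_1\le CK\varepsilon$ with probability tending to one. Also, $|(P_n-\mathrm E)\pi\pi^\top|=O_p(n^{-1/2})$. Hence the inverse in (2.6) has operator norm $O_p(K^{12})$.

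Let $F$ be the vector of class means of $\varphi$, whose entries are bounded. Then

$$
(P_n\hat\pi\hat\pi^\top)\{\hat F(\varphi)-F\}=P_n\pi(\varphi-\pi^\top F)+P_n(\hat\pi-\pi)(\varphi-\pi^\top F)+P_n\hat\pi(\pi-\hat\pi)^\top F .
$$

The first term has mean zero and is $O_p(n^{-1/2})$. The other two are $O_p(K\varepsilon)$. This proves the first assertion.

For any numbers $q_m$ and $\hat q_m$, a maximizer $\hat m$ of $\hat q_m$ satisfies $\max_mq_m-q_{\hat m}\le\sum_m|\hat q_m-q_m|$. Taking $q_m=\pi_m(x)$ and integrating bounds the excess risk of $G_2$.

For Gaussian classes with densities $\phi_m$, take $q_m=\pi_m(x)\phi_m(\boldsymbol y)$. The excess risk of $G_1$ is then at most $\sup_x\|\hat\pi-\pi\|_1+\max_m\int|\hat\phi_m-\phi_m|$. By the first assertion, the fitted means and covariances have error $O_p(\varepsilon_n)$, uniformly in $m$. Pinsker's inequality completes the proof. ∎

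### S5. Proof of Theorem 3

Apply Proposition 1 with $\delta=2e^R$. Where $A\ge e^{-R}/4$, the error equals $|W|/(AZ)\le C(|W_D|+\eta)$. The remaining set has probability at most $C\eta$, and the error is at most $C$ there. This gives the upper bound.

The lower bound is the usual one for convex aggregation (Tsybakov (2003)). Let $x$ be uniform on $\{\pm1\}^p$, and let $y\in\{\pm1\}$. For a set $S$ of $k$ features, take $2k$ equally weighted classes with $(\beta,\mu)=\pm(e_j,1/2)$, for $j\in S$. Then

$$h_S(x)=\frac{\tanh 1}{2k}\sum_{j\in S}x_j.$$

For $k\le p/4$, the Varshamov–Gilbert bound gives $\exp\{ck\log(p/k)\}$ such sets whose symmetric differences have size at least $k/2$. Their regression functions are at squared distance at least $c/k$ from one another. Each sample law has Kullback–Leibler divergence at most $n/k$ from the law with $h=0$. Fano's inequality, with $k=\lceil C\sqrt{n/\log p}\,\rceil$ for a large $C$, finishes the proof. ∎

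### S6. Proof of Theorem 4

Let $Q=2k+1$, and let $x$ be uniform on the cube. Take $F_m=\mathcal N(\mu_m,1)$ with $\mu_m=-\cos\{(m-1)\pi/(2k)\}$. Put $c_1=c_Q=1/(4k)$, and $c_m=1/(2k)$ otherwise. All weights and gaps are at least $Q^{-2}$. In model $j$, let $\beta_m=e_j$ for even $m$, and $\beta_m=0$ for odd $m$.

After normalization, the odd and even classes carry the Lobatto and Gauss quadrature rules for the arcsine law. Both rules are exact up to degree $2k-1$. Let $\Delta_l$ be the difference between their $l$th moments, and let $f_o$ and $f_e$ be the two Gaussian mixture densities. Expanding in Hermite polynomials about the standard normal density $\phi$ gives

$$
\Big(\int|f_o-f_e|\Big)^2\le\int\frac{(f_o-f_e)^2}\phi=\sum_{l\ge2k}\frac{\Delta_l^2}{l!}\le\frac8{(Q-1)!}.
$$

The density of $y$ given $x$ is a convex combination of $f_o$ and $f_e$. The sample law is therefore within total variation $n\sqrt{2/(Q-1)!}$ of the law under which $y\sim f_o$ independently of $x$. Under that law, some feature $j$ is retained with probability at most $\kappa/p$. ∎

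### S7. Proof of Theorem 5

*The classes.* Write $s=2l+2$, $k=2l+1$, and $Q=2^k$. Reserve $Q-1$ features as markers, and let $S$ be a set of $k$ other features. Index the classes by the subsets $I\subseteq S$, and assign a different marker $j(I)$ to each nonempty $I$. For a small $\rho>0$, put

$$
c_I=2^{-k},\qquad\beta_\emptyset=0,\qquad\beta_I=k^{-1}\sum_{j\in I}e_j+\rho e_{j(I)}\quad(I\ne\emptyset).
$$

Let $y\in\{\pm1\}$. Choose distinct means $\mu_I$ within $\rho$ of $(-1)^{|I|}/2$, with $\mu_\emptyset$ the largest, and use the same pattern for every $S$. The least singular value of the coefficient matrix is at least $\rho$. Thus (C1), (C2), and (C4) hold as stated, provided that $\rho$ depends only on $s$.

*The design.* Under a reference law $P_0$, let the features be independent and uniform on $\{t:1/2\le|t|\le1\}$, and let $y$ be an independent uniform sign. Put $\chi_I=\prod_{j\in I}\operatorname{sign}(x_j)$. Condition on the markers and on the values $|x_j|$, for $j\in S$. As $\rho\to0$, uniformly in these values,

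$$
h\to-\tfrac12\prod_{j\in S}\tanh\{x_j/(2k)\}=\alpha\chi_S,
$$

where $|\alpha|$ is bounded below in terms of $k$.

The $2^k$ functions $\chi_I$ and $\chi_Ih/\alpha$, with $I\subseteq S$ and $|I|\le l$, therefore converge to the full Walsh basis on the signs of $S$. For a sufficiently small $\rho=\rho(s)$, there is then a unique function $q$ of these signs whose conditional moments under $P_0$ satisfy

$$
\mathrm E_0(q\chi_I)=1\{I=\emptyset\},\qquad\mathrm E_0(qh\chi_I)=0\qquad(|I|\le l).
$$

Moreover, $1/2\le q\le3/2$, because the limiting solution is $q=1$. The solution depends continuously on the conditioning values. Let the features have density $q$ with respect to their law under $P_0$. Then (C3) holds with $L=3$.

*Orthogonality.* The likelihood ratio of $(x,y)$ with respect to $P_0$ is $\ell_S=q(1+yh)$, and $|\ell_S-1|\le2$. By construction, $\ell_S-1$ is a combination of the $\chi_I$ with $I\subseteq S$ and $|I|>l$. Its coefficients depend only on $y$, the markers, and the absolute values of the features. Hence $\ell_S-1$ and $\ell_{S'}-1$ are orthogonal under $P_0$ whenever $|S\cap S'|\le l$.

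A given $k$-set meets at most $C_sp^l$ others in more than $l$ points. A greedy choice thus gives a family $\mathcal S$ of at least $c_sp^{l+1}$ sets whose pairwise intersections have size at most $l$.

*The queries.* By Bessel's inequality, the expectation of a query differs from its $P_0$-expectation by more than $\vartheta$ for at most $4/\vartheta^2$ members of $\mathcal S$. Let the oracle return the $P_0$-expectation whenever this is permitted, and fix the internal randomness of the algorithm.

All but $4M/\vartheta^2$ members of $\mathcal S$ then produce the same answers, and hence the same output. This output has at most $\kappa$ features. It contains at most $\kappa^{l+1}$ members of $\mathcal S$, because no two members share $l+1$ points. Averaging over $\mathcal S$ and the internal randomness, and using $l+1=s/2$, gives the bound. ∎

## References

Blum, A., Furst, M., Jackson, J., Kearns, M., Mansour, Y. and Rudich, S. (1994). Weakly learning DNF and characterizing statistical query learning using Fourier analysis. *Proceedings of STOC*.

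Borwein, P. and Erdélyi, T. (1995). *Polynomials and Polynomial Inequalities*. Springer.

Boucheron, S., Lugosi, G. and Massart, P. (2013). *Concentration Inequalities*. Oxford University Press.

Candès, E. and Tao, T. (2007). The Dantzig selector: statistical estimation when $p$ is much larger than $n$. *The Annals of Statistics* **35**, 2313–2351.

Dayton, C. M. and Macready, G. B. (1988). Concomitant-variable latent-class models. *Journal of the American Statistical Association* **83**, 173–178.

Diakonikolas, I., Ma, M., Ren, L. and Tzamos, C. (2025). Statistical query hardness of multiclass linear classification with random classification noise. arXiv:2502.11413.

Dong, W., Li, X., Xu, C. and Tang, N. (2023). Hybrid hard-soft screening for high-dimensional latent class analysis. *Statistica Sinica*. doi:10.5705/ss.202021.0061.

Ghosh, J., Herring, A. H. and Siega-Riz, A. M. (2011). Bayesian variable selection for latent class models. *Biometrics* **67**, 917–925.

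Golub, G. H. and Welsch, J. H. (1969). Calculation of Gauss quadrature rules. *Mathematics of Computation* **23**, 221–230.

Hausman, J. A., Abrevaya, J. and Scott-Morton, F. M. (1998). Misclassification of the dependent variable in a discrete-response setting. *Journal of Econometrics* **87**, 239–269.

Heinrich, P. and Kahn, J. (2018). Strong identifiability and optimal minimax rates for finite mixture estimation. *The Annals of Statistics* **46**, 2844–2870.

Hsu, D. and Kakade, S. M. (2013). Learning mixtures of spherical Gaussians: moment methods and spectral decompositions. *Proceedings of ITCS*.

Huang, G.-H. and Bandeen-Roche, K. (2004). Building an identifiable latent class model with covariate effects on underlying and measured variables. *Psychometrika* **69**, 5–32.

Kearns, M. (1998). Efficient noise-tolerant learning from statistical queries. *Journal of the ACM* **45**, 983–1006.

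Khalili, A. (2010). New estimation and feature selection methods in mixture-of-experts models. *Canadian Journal of Statistics* **38**, 519–539.

Klivans, A. and Meka, R. (2017). Learning graphical models using multiplicative weights. *Proceedings of FOCS*.

Levy, E. C. (1959). Complex-curve fitting. *IRE Transactions on Automatic Control* **4**, 37–43.

Makkuva, A., Viswanath, P., Kannan, S. and Oh, S. (2019). Breaking the gridlock in mixture-of-experts: consistent and efficient algorithms. *Proceedings of ICML*.

Moitra, A. and Valiant, G. (2010). Settling the polynomial learnability of mixtures of Gaussians. *Proceedings of FOCS*.

Nguyen, H., Nguyen, T. and Ho, N. (2023). Demystifying softmax gating function in Gaussian mixture of experts. *Advances in Neural Information Processing Systems* **36**.

Ouyang, J. and Xu, G. (2022). Identifiability of latent class models with covariates. *Psychometrika* **87**. arXiv:2103.14885.

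Stewart, G. W. and Sun, J. (1990). *Matrix Perturbation Theory*. Academic Press.

Tsybakov, A. B. (2003). Optimal rates of aggregation. *Proceedings of COLT*.

Wu, Y. and Yang, P. (2020). Optimal estimation of Gaussian mixtures via denoised method of moments. *The Annals of Statistics* **48**, 1981–2007.
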